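# Compression, calibration, and the price of a free lunch in sparse block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Community detection methods can be ranked by how well they compress a network, but what is wanted from them is an accurate partition. We prove that for sparse block models good compression guarantees accuracy, and we find the scale at which the guarantee ends. Let a network on $N$ nodes be drawn from a block model with $N^{o(1)}$ groups, mean degree of constant order and Poisson-like degree tails. Take any other block model, with at most $\sqrt N$ groups, whose description length exceeds the true one by at most $N^{1/2-\epsilon}$. Neither model is degree-corrected. Then one sample from the posterior of the second model can replace the ground truth: every algorithm with a fixed number of output labels has asymptotically the same mutual information with both. The exponent $1/2$ cannot be improved. It follows that the nested stochastic block model, capped at $N^{1-\epsilon}$ groups, is asymptotically Bayes-optimal for all these true models at once, at every signal strength. This holds for mutual information, for variation of information and, when the true groups have equal sizes, for overlap. The results concern exact posterior inference and make no claim about running time.

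## I. INTRODUCTION

Community detection offers many methods and few ways of choosing among them, because the partition to be found is never observed. The "no free lunch" theorem [2] states that all methods are equally accurate when averaged over all pairings of a network with a partition. Peixoto and Kirkley [1] argued that structured problems behave differently. They associate a generative model, and hence a code, with every quality function. They then observe that a broad mixture, such as the nested stochastic block model (NSBM) [3], encodes the instances of a specialized model with only $O(\ln N)$ additional nats. They call this a cheap lunch, and propose that the mixture gives up no accuracy either. Their direct test of this proposal is numerical, on instances where both methods recover the planted partition exactly.

The step from compression to accuracy is not automatic. A penalty of $O(\ln N)$ nats is a polynomial factor in probability. The true model may therefore receive a vanishing share of the posterior, with the rest going to models that have other groups and other parameters. Moreover, at bounded degree even the best algorithm mislabels a positive fraction of the nodes, and the parameters need not be learnable [4,10]. One cannot argue by first identifying the model.

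Here we show that the step is nevertheless valid for sparse networks, and for all models that depend only on group sizes and on edge counts between groups, provided the groups are not too numerous. A model that compresses nearly as well as the true one assesses the accuracy of every algorithm correctly, for a fixed number of output labels and a class of scores that includes mutual information. It therefore also selects an optimal partition. When the true number of groups is $N^{o(1)}$, the penalty may be as large as $N^{1/2-\epsilon}$ for a code with at most $\sqrt N$ groups. In contrast, we construct a planted partition model, with parameters tuned with $N$, on which a penalty of order $\sqrt N$ hides all the structure.

Earlier optimality results at bounded degree concern particular models. The cavity predictions of Ref. [4] have been proved for two symmetric groups [5], and for classes of stochastic block models (SBMs) with strong signal [6]. Abbe and Sandon [7] recover communities without knowing the parameters when the degree is large enough. These works give efficient algorithms, which we do not. Results on the consistency of Bayesian partitions [8] and on penalized likelihood estimation of the number of groups [9] assume diverging degrees. The closest work is that of Mossel, Sly and Sohn [10], who relate the possibility of weak recovery to that of distinguishing an SBM from a structureless model, away from the critical point. We compare two general block models, match their accuracies exactly in the limit, and need no exception at critical points.

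Our proof rests on one operation, which splits a node into several pieces. The operation does not look at the partition, yet it creates nodes that every block model regards as members of one group. The analysis borrows the counting used in the switching method [11], the martingale argument that turns compression into prediction [12], and an entropy comparison in the spirit of the pinning lemma [13].

Section II states the main theorem and Sec. III proves it. Section IV applies it to the NSBM, including on networks with continuous latent variables. Section V shows that the threshold is sharp, and Sec. VI discusses the limitations. Supporting estimates are in the appendices.

## II. ACCURACY FROM DESCRIPTION LENGTH

### A. Block models and their description lengths

Let $A$ be a simple graph with $N$ nodes and $E$ edges, and let $b\in\{1,\dots,B\}^N$ be a partition. Write $n_r$ for the size of group $r$, and
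$$e_{rs}=\sum_{ij}A_{ij}\delta_{b_i,r}\delta_{b_j,s},\qquad d_r=\frac1{n_r}\sum_s e_{rs}$$
for the edge counts and the mean degrees. Sums over groups omit the empty ones.

A *block model with at most $B$ groups* is a probability distribution $P(A,b)$ that depends only on $(e,n)$. These are the implicit models of the quality functions $W(e,n)$ of Ref. [1], with some values of $(e,n)$ possibly forbidden. They include the SBM with independent labels, the microcanonical SBM, and all mixtures of these. Models may depend on $N$ in any way. Limits are taken as $N\to\infty$, and "whp" means with probability tending to one.

We call $P$ *sparse* if there is a constant $L$ such that, for every fixed $s\ge1$, whp
$$2E\ge N/L,\qquad \sum_i s^{\deg i}\le Ne^{Ls}.\tag{1}$$
This holds for every SBM with edge probabilities $O(1/N)$ and mean degree bounded away from zero, by comparison with an Erdős–Rényi graph. No condition is placed on the group sizes or the mixing pattern.

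Given a second block model $Q$, its *excess description length* is
$$\Lambda(A)=\ln P(A)-\ln Q(A),\tag{2}$$
where the partitions have been summed out. Reference [1] uses the divergence $D_{\rm KL}(P\|Q)$ of the joint distributions, which is at least $\mathbb E_P\Lambda$. Since $\mathbb E_Pe^{-\Lambda}\le1$, we have $\mathbb E_P\Lambda_+\le D_{\rm KL}+1$. Hence $\Lambda\le\omega\,(D_{\rm KL}+1)$ whp for any $\omega\to\infty$.

### B. Measures of accuracy

Fix $K$. An *algorithm* is any rule, possibly randomized, that maps $A$ to a partition $c\in\{1,\dots,K\}^N$. It may know the true model and use unlimited time. Let $p_{ra}$ be the fraction of group $r$ that receives label $a$, and put $p_r=(p_{r1},\dots,p_{rK})$. The *confusion measure*
$$\mu(b,c)=\sum_r\frac{n_r}{N}\,\delta_{p_r}\tag{3}$$
is a probability measure on the simplex. A *score* $S(b,c)$ is any weakly continuous function of $\mu(b,c)$. Three familiar criteria are covered.

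1. The mutual information is the score $I(b;c)=H(\int p\,d\mu)-\int H(p)\,d\mu$.
2. Minimizing the expected variation of information is the same as maximizing the expected score $2I(b;c)-H(c)$.
3. Suppose $b$ has $K$ groups of size $(1+o(1))N/K$. By Birkhoff's theorem, its maximum overlap with $c$ equals, up to $o(1)$, the maximum of $\int p_a\,d\gamma(p,a)$ over couplings $\gamma$ of $\mu$ with the uniform law on labels. This maximum is a score.

Some restriction on scores is unavoidable. Cutting each group in two at random gives another block model with the same distribution of networks. Quantities such as $H(b)$ or the number of groups are therefore not determined by the description length.

### C. Cheap lunches are free

**Theorem 1.** *Let $P$ be a sparse block model with at most $B_P$ groups, and let $Q$ be any block model with at most $B_Q$ groups. Draw $(A,b)$ from $P$, and then draw $\tilde b$ from $Q(\cdot\,|A)$. Suppose that $\Lambda(A)\le D$ whp, where $D\ge1$, and that one of the following holds:*

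*(i) $D(B_Q+DB_P)\le N^{1-\epsilon}$ for a fixed $\epsilon>0$;*

*(ii) $D(B_Q+D)=o(N)$, $B_P$ is bounded, and whp all groups of $b$ and $\tilde b$ have mean degree below a constant.*

*Then, for every fixed $K$ and every score $S$,*
$$\sup_c\ \mathbb E\,\big|S(\tilde b,c(A))-S(b,c(A))\big|\to0,\tag{4}$$
*where the supremum is over all algorithms. Moreover, if $\hat c_Q(A)$ maximizes $\sum_{b'}Q(b'|A)S(b',c)$ over $c\in\{1,\dots,K\}^N$, then*
$$\mathbb E\,S(b,\hat c_Q(A))\ \ge\ \sup_c\ \mathbb E\,S(b,c(A))-o(1).\tag{5}$$

Equation (4) says that $Q$ is calibrated: a posterior sample, kept hidden from the algorithm, serves as the ground truth on the observed network. Equation (5) says that $Q$ is asymptotically Bayes-optimal for $P$. It follows from Eq. (4), because
$$\mathbb ES(b,\hat c_Q)+o(1)\ge\mathbb ES(\tilde b,\hat c_Q)\ge\mathbb ES(\tilde b,c)\ge\mathbb ES(b,c)-o(1).$$

## III. SPLITTING NODES

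We now prove Eq. (4). Throughout, TV denotes total variation distance, and $(x)_j=x(x-1)\cdots(x-j+1)$.

### A. Degrees within groups

Choose $\Delta\ge1$ so that whp it bounds the mean degrees of all groups of $b$ and $\tilde b$. In case (ii), $\Delta$ is constant. In case (i) we take $\Delta=o(\ln N)$. This is possible because Eq. (1) bounds the largest degree by $(\ln N+Ls)/\ln s$ for every fixed $s>1$.

Write $\langle f\rangle=\sum_r(n_r/N)f_r$. Jensen's inequality gives $\langle s^d\rangle\le N^{-1}\sum_is^{\deg i}$ for every partition. Thus $(A,b)$ and $(A,\tilde b)$ are whp *admissible*, meaning that
$$\max_r d_r\le\Delta,\qquad\langle d\rangle\ge1/L,\qquad\langle 2^d\rangle\le e^{2L}.\tag{6}$$
This is a property of $(e,n)$. Conditioning $P$ on it gives a block model at TV distance $o(1)$, and raises $\Lambda$ by at most $o(1)$. After doubling $D$, we may therefore assume that $P$ produces only admissible pairs.

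Define $\ell$ and $m$ by
$$\ell^6D(B_Q+DB_P)=N,\qquad m=\lceil\ell D\rceil.\tag{7}$$
In both cases $\ell\to\infty$ and $\Delta=o(\ln\ell)$.

Fix a *shape* $\sigma=(j_1,\dots,j_k)$ of $k\ge2$ positive integers with sum $J$, and write $\binom J\sigma=J!/\prod_lj_l!$. The symbol $\Gamma$ stands for $e^{C\Delta}$, where $C$ depends only on $L$ and $\sigma$ and may change between occurrences. Thus $\Gamma=\ell^{o(1)}$.

The law of $(A,\tilde b)$ is
$$\tilde P(A,b)=e^{\Lambda(A)}Q(A,b),$$
apart from the event $Q(A)=0$, which has probability $o(1)$ and on which $\tilde b$ is arbitrary.

Let $n_{rj}$ count the nodes of degree $j$ in group $r$. Put $N_j=\sum_rn_{rj}$, $\phi_j(d)=e^{-d}d^j/j!$, and
$$\chi(A,b)=\sum_r\sum_{j=0}^J\frac{[n_{rj}-n_r\phi_j(d_r)]^2}{n_r}.$$
Appendix A shows that the degrees within groups are nearly Poisson under any block model.

**Lemma 1.** *For every block model with at most $B$ groups,*
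$$\mathbb E\Big[\mathbf 1\{\max_r d_r\le\Delta\}\exp\frac{\chi}{8(J+1)\Delta}\Big]\le e^{3B\Delta^2}.$$

For $P$ we combine this with Jensen's inequality. For $Q$ we combine it with Markov's inequality and the bound $\tilde P\le e^DQ$ on $\{\Lambda\le D\}$. The results are
$$\mathbb E_P\chi\le\Gamma B_P,\qquad \chi\le\ell(D+B_Q)\ \text{ whp under }\tilde P.\tag{8}$$

### B. An identity shared by all block models

To *split* $A$, choose uniformly a node $v_1$ of degree $J$ and an ordered list of distinct isolated nodes $v_2,\dots,v_k$. Divide the edges of $v_1$ uniformly into ordered parts of sizes $j_1,\dots,j_k$, and attach part $l$ to $v_l$ in place of $v_1$. The output is the new network $A'$ and the tuple $T=(v_1,\dots,v_k)$. If $N_J=0$ or $N_0<k-1$, the split is void, with $A'=A$ and $T=\emptyset$. In all cases $(A',T)$ determines $A$. No partition is used in this operation.

A partition $b$ can be *carried* through a split. Let $r=b_{v_1}$. Choose $b'$ uniformly among the partitions that agree with $b$ on the nonisolated nodes of $A$, place all of $T$ in group $r$, and have the same group sizes as $b$. This preserves $(e,n)$, and hence admissibility. If the split is void or $n_{r0}<k-1$, the step *fails* and $b'$ is a separate failure symbol.

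For every block model $M$ and every successful outcome,
$$\sum_bM(A,b)\Pr(A',b',T\,|A,b)=M(A',b')\,w,\qquad w=\frac1{\binom J\sigma N_J\,(n_{r0})_{k-1}}.\tag{9}$$
The counts here are taken before the split, and are determined by $(A',b',T)$. To verify Eq. (9), note three facts. Every contributing $b$ has $M(A,b)=M(A',b')$. The split has probability $1/[\binom J\sigma N_J(N_0)_{k-1}]$. Finally, the number of contributing $b$ divided by the number of choices for $b'$ is a ratio of multinomial coefficients for the isolated nodes, equal to $(N_0)_{k-1}/(n_{r0})_{k-1}$.

We compare $w$ with a probability distribution on tuples. Put $u_r=n_re^{-d_r}$. For $T$ contained in group $r$ with $\deg v_l=j_l$, repetitions allowed, set
$$\nu_{A,b}(T)=\frac{u_r^{1-k}}{Z},\qquad Z=\sum_ru_r^{1-k}\prod_ln_{rj_l}.\tag{10}$$
Other tuples have probability zero. If $Z=0$, let $\nu_{A,b}$ be concentrated on $\emptyset$. With $Z'$ the value of $Z$ after the split, define
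$$\rho=\frac{\nu_{A',b'}(T)}{w}=\frac{(n_{r0})_{k-1}}{u_r^{k-1}}\cdot\frac{\binom J\sigma N_J}{Z'},\tag{11}$$
and set $\rho=0$ on failure. Appendix B proves the following.

**Lemma 2.** *If $(A,b)$ is admissible and has at most $B$ groups, then*
$$\mathbb E[(1-\rho)_+^2\,|A,b]\le\Gamma(\chi+B)/N.$$
*After a successful step, $\mathrm{TV}(\nu_{A,b},\nu_{A',b'})\le\Gamma(\chi+1)/N$.*

Write $M\otimes\nu$ for the law $M(A,b)\nu_{A,b}(T)$. Any two probability laws satisfy $\mathrm{TV}(X,Y)=\mathbb E_X(1-Y/X)_+$. By Eq. (9), a split of a sample from $P$ therefore produces a triple $(A',b',T)$ whose TV distance from $P\otimes\nu$ is $\mathbb E(1-\rho)_+$. By Lemma 2 and Eq. (8), this is at most
$$\tau=\Gamma\sqrt{B_P/N}.$$

Now let $A_0\sim P$, and let $(A_t,T_t)$ be a split of $A_{t-1}$ for $1\le t\le m$. If $P_t$ is the law of $A_t$, the triangle inequality and Eq. (7) give
$$\mathrm{TV}(P_t,P_0)\le m\tau\le\Gamma\ell^{-2}\to0.\tag{12}$$

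### C. A split leaves the excess description length unchanged

The next lemma is where compression is converted into information about single splits. If $Q$ disagreed with $P$ about typical splits, it would lose a number of nats proportional to $m$ over $m$ steps. Its budget is only $D=o(m)$.

**Lemma 3.** *$\Lambda(A_1)-\Lambda(A_0)\to0$ in probability.*

*Proof.* Call a step *good* for a carried partition if $\rho\ge1-1/\ell$. We first show that, starting from $\tilde P$, whp all $m$ steps are good.

A step in group $r$ changes the vector $(n_{rj})_j$ by at most $2k$ in $\ell_1$ norm. It uses an isolated node of that group, so the number $m_r$ of successful steps there is at most $n_r$. Until a failure occurs, the current value of $\chi$ is thus at most
$$2\chi(A_0,\tilde b)+8k^2\sum_r\frac{m_r^2}{n_r}\le2\chi(A_0,\tilde b)+8k^2m.$$
On the event in Eq. (8), this gives $\chi+B_Q=O(N/(\ell^5D))$ throughout. By Lemma 2 and Markov's inequality, each step is bad with conditional probability at most $\Gamma/(\ell^3D)$. The sum over $m$ steps is $o(1)$.

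We next read the sequence backwards. Let $\mathcal F_t$ be generated by $A_t$ and by $(A_s,T_s)$ for $s>t$, so that $\mathcal F_t\subset\mathcal F_{t-1}$. Given $\mathcal F_t$, let $G_t(b)$ be the probability that all remaining steps are good when $b$ is carried from time $t$. Set
$$g_t=\sum_bQ(b|A_t)G_t(b),\qquad Y_t=\frac{Q(A_t)\,g_t}{P_t(A_t)},$$
with $g_t=0$ if $Q(A_t)=0$. By the previous paragraph and Eq. (12), $\mathbb Eg_t\to1$ uniformly in $t$.

Given $\mathcal F_t$, the probability that $T_t=T$ is $P_{t-1}(A)\Pr(A_t,T|A)/P_t(A_t)$, where $A$ is recovered from $(A_t,T)$. The factor $P_{t-1}(A)$ cancels against the denominator of $Y_{t-1}$, and void steps contribute nothing. Equation (9) for $Q$ then gives
$$\mathbb E[Y_{t-1}|\mathcal F_t]\le\sum_{b'}\frac{Q(A_t,b')G_t(b')}{P_t(A_t)}\sum_{T\ \rm good}w\ \le\ \Big(1+\frac2\ell\Big)Y_t.\tag{13}$$
The last step uses $w\le\nu_{A_t,b'}(T)/(1-1/\ell)$ for good $T$.

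Put $\xi_t=Y_{t-1}/Y_t$, with $\xi_t=1$ if $Y_t=0$, and let $h_t=\mathbb E[(\sqrt{\xi_t}-1)^2|\mathcal F_t]$. By Eq. (13), $h_t\le3$ and
$$\mathbb E[\sqrt{\xi_t}\,|\mathcal F_t]\le1+1/\ell-h_t/2\le e^{1/\ell-h_t/2}.$$
Hence $\prod_{t=1}^m\sqrt{\xi_t}\,e^{h_t/2-1/\ell}$ has mean at most one. So does $Y_m$, and both are whp at most $\ell$. Also $Y_0=e^{-\Lambda(A_0)}g_0\ge e^{-D}/2$ whp. When $Y_0>0$, Eq. (13) forces all $Y_t>0$ almost surely, so that $\prod_t\xi_t=Y_0/Y_m$. Therefore whp
$$\sum_{t=1}^mh_t\le2m/\ell+3\ln\ell+D+1=o(m).$$

Since $h_t$ is bounded, there is a deterministic $t=t(N)$ with $\mathbb Eh_t\to0$. For this $t$, we have $\xi_t\to1$ in probability. For $s=t-1$ and $s=t$, both $g_s$ and $P(A_s)/P_s(A_s)$ also tend to one in probability. It follows that $\Lambda(A_t)-\Lambda(A_{t-1})\to0$. By Eq. (12), the law of $(A_{t-1},A_t)$ is within $o(1)$ of that of $(A_0,A_1)$. ∎

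### D. Both posteriors produce the same tuples

For $F(A,T)\in[0,1]$, write $\nu_{A,b}(F)=\sum_T\nu_{A,b}(T)F(A,T)$.

**Lemma 4.** *Uniformly in $F$, $\ \mathbb E\,|\nu_{A,b}(F)-\nu_{A,\tilde b}(F)|\to0$.*

*Proof.* Split a sample from $\tilde P$. By Eq. (9), a successful outcome has probability $e^{\Lambda(A)}Q(A',b')w$ whenever $Q(A)>0$. The ratio of $\tilde P\otimes\nu$ to this is $e^{\Lambda(A')-\Lambda(A)}\rho$. By Lemma 3 and the first part of its proof, this ratio is whp at least $1-o(1)$. Thus one split takes $M$ to within $o(1)$ of $M\otimes\nu$, both for $M=P$ and for $M=\tilde P$.

Now split twice. We make three replacements, each with a small TV error:

1. Replace the law of $(A_1,b_1,T_1)$ by $M\otimes\nu$.
2. Draw $T_1$ from $\nu_{A_2,b_2}$ instead of $\nu_{A_1,b_1}$, using Lemma 2 and Eq. (8).
3. Replace the law of $(A_2,b_2,T_2)$ by $M\otimes\nu$.

This shows that
$$(A_2,b_2,T_1,T_2)\ \text{ has law within $o(1)$ of }\ M\otimes\nu\otimes\nu.\tag{14}$$
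For $M=P$ the error is $O(\tau)$, after enlarging $\Gamma$.

The pair $(A_2,T_2)$ determines $A_1$, and is independent of $T_1$ given $A_1$. In terms of Shannon entropies of random variables, this gives
$$I(T_1;T_2\,|A_2)=H(T_1|A_2)-H(T_1|A_1).$$
Both $(A_2,T_1)$ and $(A_1,T_1)$ are within $O(\tau)$ of the same marginal of $P\otimes\nu$. Two joint laws at TV distance $x\le1/2$ have conditional entropies $H(T|A)$ that differ by $O(x\ln(|\mathcal T|/x))$, where $\mathcal T$ is the range of $T$ [14]. Here $|\mathcal T|\le N^k+1$, and $\tau$ is polynomially small in both cases of the theorem. Hence $I(T_1;T_2|A_2)\to0$.

Let $\bar F(A)=\mathbb E[F(A_2,T_1)|A_2=A]$, or zero where this is undefined. It is the same function for both choices of $M$, because splitting ignores the partition. Pinsker's inequality gives
$$\mathbb E\prod_{t=1,2}\big[F(A_2,T_t)-\bar F(A_2)\big]\to0.$$
By Eq. (14), the left side equals $\mathbb E_M[\nu_{A,b}(F)-\bar F(A)]^2+o(1)$. So both $\nu_{A,b}(F)$ and $\nu_{A,\tilde b}(F)$ are close to $\bar F(A)$, uniformly in $F$. ∎

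### E. From tuples to scores

By conditioning on its randomness, it suffices to treat an arbitrary sequence of deterministic algorithms $c$. We say that a quantity *agrees* if its values for $b$ and $\tilde b$ differ by $o(1)$ in probability.

Let $p_{ra}^j$ be the fraction of group $r$ that has degree $j$ and label $a$, and put $y_{ra}^j=e^{d_r}p_{ra}^j$. If $F$ is the indicator that $c_{v_l}=a_l$ for all $l$, then
$$\frac ZN\,\nu_{A,b}(F)=\Big\langle e^{-d}\prod_{l=1}^ky_{a_l}^{j_l}\Big\rangle.\tag{15}$$
By Eqs. (8) and (B1), $Z/N=\binom J\sigma N_J/N+o(1)$ whp for both partitions. Lemma 4 thus shows that the right side agrees whenever $k\ge2$ and all $j_l\ge1$. For $k=1$ it does not depend on the partition. For $k=0$ it equals $N_0/N+o(1)$, by Eq. (8).

To include $j_l=0$, let $\alpha_a$ be the fraction of isolated nodes with label $a$. Given $A$, both posteriors are invariant under permutations of the isolated nodes. Given also the counts $n_{r0}$, the number $n_rp^0_{ra}$ is therefore hypergeometric, with mean $\alpha_an_{r0}$ and variance at most $n_{r0}$. By Cauchy–Schwarz, $\langle|p_a^0-\alpha_ae^{-d}|\rangle$ is $O(\sqrt{(B+\chi)/N})$ in probability, where $B$ is $B_P$ or $B_Q$. This is whp at most $\ell^{-2}$. Every other factor is at most $e^\Delta$, so each $y_a^0$ can be replaced by $\alpha_a$ at a cost $o(1)$. This reduces the claim to the cases already treated.

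We now sum over the degrees. By Cauchy–Schwarz and Eq. (1), the terms with some $j_l>j^*$ contribute whp at most
$$k\,\langle e^{2kd}\rangle^{1/2}\Big(\sum_{j>j^*}N_j/N\Big)^{1/2}=O(2^{-j^*/2}).$$
With $y_r=e^{d_r}p_r$, it follows that $\langle e^{-d}f(y)\rangle$ agrees for every polynomial $f$.

It remains to pass from polynomials to continuous functions. Fix $s>1$ and $x>L+1$. Choose $j^*$ so that $\sum_{j\le j^*}s^j\phi_j(d)\ge e^{d(s-1)}/2$ for $d\le x$. Equations (1) and (8), the latter with $J\ge j^*$, bound the average of this sum by $e^{Ls}+o(1)$. For either partition, the fraction of nodes in groups with $d_r>L+1$ is therefore whp at most
$$2e^{L+1-s}+e^{2L}2^{-x}+o(1).$$
Since $s$ and $x$ are arbitrary, this fraction tends to zero in probability. By Cauchy–Schwarz and Eq. (1), those groups contribute $o(1)$ to $\langle e^{-d}f(y)\rangle$ for each polynomial $f$.

Write $|y|=\sum_ay_a=e^d$. For a continuous function $\Phi$ on the simplex,
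$$\int\Phi\,d\mu=\big\langle e^{-d}\,|y|\,\Phi(y/|y|)\big\rangle.$$
On the compact set $\{y\ge0:1\le|y|\le e^{L+1}\}$, the function $|y|\Phi(y/|y|)$ is a uniform limit of polynomials. Hence $\int\Phi\,d\mu$ agrees. Countably many such integrals metrize the compact space of probability measures on the simplex, and every score is bounded and uniformly continuous on that space. This proves Eq. (4), and with it Theorem 1. ∎

## IV. "FREE LUNCHES"

### A. The nested stochastic block model

By the *capped NSBM* we mean the model of Ref. [3] without degree correction, with the uniform prior on $E$ used in Ref. [1]. We sum out its upper levels, and condition on a simple graph with at most $B_Q$ groups at the lowest level. The result is a block model.

**Corollary 2.** *Fix $0<\gamma<1$. The NSBM capped at $N^{1-\gamma}$ groups satisfies Eqs. (4) and (5) for every sparse block model with $N^{o(1)}$ groups. Capped at $\sqrt N$ groups, it satisfies them for every sparse block model with at most $N^{1/5-\gamma}$ groups.*

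*Proof.* As in Sec. III A, take $\Delta=o(\ln N)$ and assume that $P$ is always admissible. Consider counts $(e,n)$ with $B\le B_P$ groups, after deleting empty groups. In the NSBM, keep only the hierarchy whose second level is a single group. It has prior probability $1/B$ and a uniform prior on $e$ given $E$. The priors on $B$, on $n$ and on $E$ are also uniform. The prior mass of $(e,n)$ is thus at least
$$\left[BN\binom{N-1}{B-1}\left(\binom N2+1\right)\binom{E+B(B+1)/2-1}{E}\right]^{-1}\ge N^{-O(B^2)}.$$

Let $U_{e,n}(A)$ be the network marginal of the uniform law on pairs $(A,b)$ with these counts. The NSBM chooses $b$ uniformly given $n$, and places edge ends uniformly within groups. By Eq. (A1), this loses at most a factor $e^{2B\Delta^2}$ relative to the uniform law. Conditioning only increases the probabilities of the retained pairs, so
$$Q(A)\ge N^{-O(B_P^2)}e^{-2B_P\Delta^2}U_{e,n}(A).$$
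Since $P(A)$ is an average of the $U_{e,n}(A)$, we have $\Lambda\le B_P^2\ln^2N$ for large $N$. Condition (i) holds in both cases. ∎

In particular, this one posterior attains the optimal overlap for every sparse planted partition model with a fixed number of equal groups. This holds below, at and above the detectability threshold, and does not require knowing where the threshold lies.

### B. Networks with continuous latent variables

The conclusion extends to some networks that have no groups at all. Let $x_1,\dots,x_N$ be independent with a fixed law $\pi$ on a compact set $\mathcal X\subset\mathbb R^R$. Join each pair independently with probability $x_i^{\mathsf T}Gx_j/N$. Here $G$ is symmetric, and $x^{\mathsf T}Gy$ is nonnegative on $\mathcal X\times\mathcal X$ with positive mean. This includes mixed-membership models, and degree-corrected SBMs with bounded independent weights.

**Corollary 3.** *Draw $A$ from such a model, and draw $\tilde b$ from the posterior of the NSBM capped at $N^{1-\gamma}$ groups. Let $\psi_\eta$ be a fixed finite measurable partition of $\mathcal X$ into cells of diameter at most $\eta$, and let $\psi_\eta(x)$ be the induced partition of the nodes. For every fixed $K$ and every score $S$,*
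$$\lim_{\eta\to0}\ \limsup_{N\to\infty}\ \sup_c\ \mathbb E\,\big|S(\tilde b,c(A))-S(\psi_\eta(x),c(A))\big|=0.$$

The proof is in Appendix C. As in Eq. (5), it follows that the partition selected by the NSBM is asymptotically as informative about the latent vectors as any $K$-label partition computed with knowledge of $\pi$ and $G$.

## V. THE SQUARE-ROOT THRESHOLD IS SHARP

Theorem 1 needs a bound on $B_Q$. The model that draws $A$ from $P$ and puts each node in its own group is a block model with $\Lambda=0$, and it reports $I(\tilde b;c)=H(c)$ for every $c$. The next result shows that the bound on $D$ is needed even with a bounded number of groups.

**Theorem 4.** *There are positive constants $q$, $\delta$ and $C>1$ with the following property. Let $C\sqrt N\le D=o(N)$. For large $N$, there are a planted partition model $P$ with $q$ groups and mean degree $12+o(1)$, and a block model $Q$ with at most $q$ groups, such that $P(A,b)\le e^DQ(A,b)$ for all $(A,b)$, and:*

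*(a) with probability at least $1-CN/D^2-o(1)$, the sample $\tilde b$ has a single group, while a certain algorithm with $K=q$ achieves $I(b;c)\ge\delta$;*

*(b) Eq. (5) fails for the score $I(b;c)-\beta H(c)$, where $\beta=\delta/(2\ln q)$.*

*Proof.* The second-moment calculation below follows Refs. [10,15]. Take $q=2000$, independent uniform labels, and edge probabilities
$$\frac{12}N\,(1+\lambda z^b_{ij}),\qquad z^b_{ij}=q\,\delta_{b_i,b_j}-1,\qquad0\le\lambda\le\tfrac14.$$
Let $Q_0$ be the Erdős–Rényi model with edge probability $12/N$ and all nodes in one group. Put $\mathcal L_b=P(A|b)/Q_0(A)$ and $\mathcal L=q^{-N}\sum_b\mathcal L_b$.

We first choose $\lambda$. The mean $\mathbb E_P\ln\mathcal L$ is continuous in $\lambda$ and vanishes at $\lambda=0$. At $\lambda=1/4$, use $\mathcal L\ge q^{-N}\mathcal L_b$. Each pair of nodes contributes a nonnegative divergence to $\mathbb E\ln\mathcal L_b$. Keeping only the pairs within groups gives
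$$\mathbb E_P\ln\mathcal L\ge N\Big(\frac32\ln\frac q{4e}-\ln q\Big)-O(1)\ge\frac N5-O(1).$$
We can therefore choose $\lambda=\lambda_N$ with $\mathbb E_P\ln\mathcal L=D/2$.

Changing one edge changes $\ln\mathcal L$ by $O(1)$. Generate $A$ from the labels and from one independent uniform variable per pair. Resampling a label changes a number of edges with bounded second moment. Resampling a pair variable changes one edge with probability $O(1/N)$. The Efron–Stein inequality gives $\operatorname{Var}\ln\mathcal L=O(N)$, uniformly in $\lambda$. For large $C$, the event
$$\mathcal E=\{D/4\le\ln\mathcal L\le3D/4\}$$
thus has probability at least $1-CN/D^2$.

Set $Q=(1-e^{-D})Q_0+e^{-D}P$. On $\mathcal E$, the posterior weight of the second component is at most $2e^{-D/4}$. This proves the claim about $\tilde b$.

Let the algorithm return a sample $c$ from $P(\cdot\,|A)$. The law of $(A,b,c)$ is $Q_0(A)q^{-2N}\mathcal L_b\mathcal L_c/\mathcal L$. Let $\alpha$ be the $q\times q$ table of joint frequencies of $(b,c)$, and put $V(\alpha)=q^2\sum_{rs}\alpha_{rs}^2-1$. Expanding the product, and using $q\sum_r x_r^2\ge1$ for each marginal $x$ of $\alpha$, gives $\sum_{i,j}z^b_{ij}z^c_{ij}\le N^2V(\alpha)$. Hence
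$$\mathbb E_{Q_0}\mathcal L_b\mathcal L_c=\prod_{i<j}\Big(1+\frac{12\lambda^2z^b_{ij}z^c_{ij}}{N-12}\Big)\le e^{3NV(\alpha)/8+O(1)}.$$

Among all $q^{2N}$ pairs $(b,c)$, the fraction with table $\alpha$ is at most $e^{-ND_{\rm KL}(\alpha\|u)}$, where $u$ is the uniform table. As $\alpha\to u$, we have $D_{\rm KL}(\alpha\|u)\sim V(\alpha)/2$. The divergence is therefore at least $3V(\alpha)/8$ on a fixed neighborhood $\mathcal N$ of $u$. Summing over tables gives
$$\Pr(\mathcal E,\ \alpha\in\mathcal N)\le e^{-D/4}\,O(N^{q^2})\to0.$$
Both marginals of $\alpha$ converge to the uniform law. Outside $\mathcal N$, Pinsker's inequality then gives $I(b;c)\ge\delta$ whp, with $\delta>0$ depending only on $q$. This proves (a).

For (b), on $\mathcal E$ every nonconstant partition has a $Q$-posterior mean score of at most $2e^{-D/4}\ln q-\beta(\ln N)/N<0$. A constant partition scores zero, so $\hat c_Q$ is constant on $\mathcal E$. Its true expected score is at most $(\ln q)/C$. The algorithm in (a) has expected score at least $\delta/2-\delta/C-o(1)$, which is larger by a positive constant when $C$ is large. ∎

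In this example all groups of $b$ and $\tilde b$ have bounded mean degree whp. Taking $D=C\sqrt N$ shows that $o(N)$ cannot be replaced by $O(N)$ in condition (ii).

## VI. DISCUSSION

For the models considered here, compression certifies accuracy up to a penalty of order $\sqrt N$. The scale has a simple origin. About $\sqrt N$ nodes can be split before the distribution of the network changes, and a model that misjudges which nodes belong together pays for its error at each split. The logarithmic penalties of Ref. [1] lie far inside this range. On the other hand, it is not enough for a penalty to be negligible compared with the total description length, which is of order $N\ln N$.

The optimal estimator averages a score over the posterior. We have not shown that the single partition of minimum description length is optimal, nor that the posterior can be sampled efficiently. The number of output labels is fixed, and we give no rate of convergence. The proof also uses isolated nodes and Poisson degrees within groups. It therefore leaves open degree-corrected codes, heavy-tailed or diverging degrees, and the NSBM with no cap on its number of groups.

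## Appendix A: Degrees within groups are nearly Poisson

We prove Lemma 1. Condition on $b$ and $e$, with $\max_rd_r\le\Delta$. Then $A$ has the uniform law $U$ on simple graphs with these counts. Let $U'$ be the law of the multigraph in which every edge end independently picks a uniform node of its group.

Suppose a pair of groups has $x$ edges and $X$ pairs of nodes. Then
$$\ln\frac{X^x}{(X)_x}\le-X\int_0^{x/X}\ln(1-y)\,dy\le\frac{x^2}X.$$
On simple graphs, omitting terms with no edges, we obtain
$$\ln\frac U{U'}=\sum_{r\le s}\ln\frac{X^x}{(X)_x}+\sum_r\frac{e_{rr}}2\ln\frac{n_r}{n_r-1}\le\sum_{r,s}\frac{e_{rs}^2}{n_rn_s}+\sum_r\frac{e_{rr}}{n_r}\le2B\Delta^2.\tag{A1}$$
The last step uses $e_{rs}\le\Delta n_s$.

Under $U'$, the degrees in different groups are independent. The count $n_{rj}$ depends on at most $\Delta n_r$ independent choices, each of which changes it by at most two. By McDiarmid's bound, $X_{rj}=n_{rj}-\mathbb En_{rj}$ satisfies $\mathbb Ee^{\theta X_{rj}}\le e^{\theta^2\Delta n_r/2}$ for all $\theta$. Integrating over a Gaussian $\theta$ gives $\mathbb E\exp[X_{rj}^2/(4\Delta n_r)]\le\sqrt2$.

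Le Cam's inequality gives $|\mathbb En_{rj}-n_r\phi_j(d_r)|\le d_r\le\Delta$. Each term of $\chi$ is thus at most $2X_{rj}^2/n_r+2\Delta^2$. By convexity over the $J+1$ values of $j$, and independence over groups,
$$\mathbb E_{U'}\exp\frac\chi{8(J+1)\Delta}\le(\sqrt2\,e^{\Delta/4})^B\le e^{B\Delta^2}.$$
Together with Eq. (A1), this proves the lemma. ∎

## Appendix B: The weights of a split are nearly normalized

We prove Lemma 2. Let $\delta_r=\sum_{j\le J}|n_{rj}-n_r\phi_j(d_r)|$. Cauchy–Schwarz gives
$$\sum_r\delta_r^2/n_r\le(J+1)\chi,\qquad\Big(\sum_r\delta_r\Big)^2\le(J+1)N\chi.$$

The last two bounds in Eq. (6) force a fixed fraction of the nodes into groups whose mean degree lies in a fixed compact subinterval of $(0,\infty)$. Hence $Z_*=\binom J\sigma N\langle\phi_J(d)\rangle$ is at least $\kappa N$, where $\kappa=\kappa(L,J)>0$.

We have the identity $e^{(k-1)d}\prod_l\phi_{j_l}(d)=\binom J\sigma\phi_J(d)$. Replacing the factors $n_{rj_l}/n_r$ in $Z$ by $\phi_{j_l}(d_r)$, one at a time, gives
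$$|Z-Z_*|+\Big|\binom J\sigma N_J-Z_*\Big|\le\Gamma\sqrt{N\chi}.\tag{B1}$$
If the right side exceeds $\kappa N/2$, both claims are trivial after enlarging $\Gamma$. Otherwise $Z$ and $\binom J\sigma N_J$ are at least $\kappa N/2$.

A successful step leaves every tuple counted by $Z$ intact, since $1\le j_l<J$. It adds at most $k^2n_r^{k-1}$ tuples, each of weight $u_r^{1-k}$. Thus $0\le Z'-Z\le\Gamma$, and $\mathrm{TV}(\nu_{A,b},\nu_{A',b'})=1-Z/Z'\le\Gamma/N$.

For $x,y\ge0$ we have $(1-xy)_+\le(1-x)_++(1-y)_+$. Applying this to the factors in Eq. (11) gives
$$(1-\rho)_+\le k\,\frac{\delta_r+k}{u_r}+\Gamma\sqrt{\frac{\chi+1}N}.$$
Since $N_J>0$, we may regard $v_1$ as chosen even when the step fails. The bound then still holds, because $n_{r0}<k-1$ makes its first term at least one. Group $r$ is chosen with probability $n_{rJ}/N_J\le\Gamma n_r/N$, and $u_r\ge n_re^{-\Delta}$. Squaring and averaging proves the lemma. ∎

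## Appendix C: Continuous latent variables

We prove Corollary 3. We first discretize $\pi$ by matching moments, a standard device for mixtures [16]. Let $s=\lceil\ln N\rceil$. The Richter–Tchakaloff theorem [17] provides, in each cell, a positive measure with at most $\binom{s+R}R$ atoms and the same moments up to order $s$ as the restriction of $\pi$ to that cell. Let $\pi'$ be the sum of these measures.

Given the other latent vectors, the probability that node $i$ lies in cell $\mathcal C$ and has neighbor set $V$ is
$$\sum_{V'\supseteq V}(-1)^{|V'\setminus V|}\int_{\mathcal C}\prod_{j\in V'}\frac{x^{\mathsf T}Gx_j}N\,d\pi(x).$$
Terms with $|V'|\le s$ are unchanged when $\pi$ is replaced by $\pi'$. If $L$ bounds the kernel, making this replacement for one node costs at most $\sum_{j>s}(2L)^j/j!=o(1/N)$ in TV. Making it for all nodes changes the law of $(A,\psi_\eta(x))$ by $o(1)$.

We may therefore use $\pi'$. Its atoms are the groups of a sparse block model with $B=O(\ln^RN)$ groups, so Corollary 2 applies to the partition $b$ into atoms. It remains to compare $b$ with the coarser partition into cells.

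Let $\bar p_r$ be the vector of label frequencies in the cell containing atom $r$. Then
$$\mathbb E\langle\|p-\bar p\|^2\rangle=\mathbb E\langle\|p\|^2\rangle-\mathbb E\langle\|\bar p\|^2\rangle.\tag{C1}$$
The two terms are the probabilities that $c_i=c_j$, where $i$ is uniform and $j$ is uniform in the group of $i$, or in the cell of $i$, respectively.

Relative to independent labels and a uniform pair $(i,j)$, the first experiment has density $\delta_{b_i,b_j}N/n_{b_i}$. The event $i=j$ has probability at most $B/N$. Off that event, replacing $N/n_{b_i}$ by $1/\pi'_{b_i}$ changes the law by at most
$$\mathbb E\sum_r\frac{n_r}N\Big|1-\frac{n_r}{N\pi_r'}\Big|\le\frac BN+\sqrt{\frac BN}.$$
Up to $o(1)$, the first experiment thus picks distinct $i,j$ and sets $x_j=x_i$. In the same way, the second draws $x_j$ from $\pi'$ conditioned on the cell of $x_i$. The two experiments differ only in $x_j$, and by at most $\eta$. Their networks can therefore be coupled to coincide with probability $1-O(\eta)$.

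Hence Eq. (C1) is $O(\eta)+o(1)$, uniformly in $c$. It bounds the expected squared Wasserstein distance between $\mu(b,c)$ and $\mu(\psi_\eta(x),c)$. Uniform continuity of $S$ completes the proof. ∎

## References

[1] T. P. Peixoto and A. Kirkley, Implicit models, latent compression, intrinsic biases, and cheap lunches in community detection, arXiv:2210.09186.

[2] L. Peel, D. B. Larremore, and A. Clauset, The ground truth about metadata and community detection in networks, Sci. Adv. **3**, e1602548 (2017).

[3] T. P. Peixoto, Phys. Rev. X **4**, 011047 (2014); Nonparametric Bayesian inference of the microcanonical stochastic block model, Phys. Rev. E **95**, 012317 (2017). We use the latter formulation.

[4] A. Decelle, F. Krzakala, C. Moore, and L. Zdeborová, Phys. Rev. E **84**, 066106 (2011).

[5] E. Mossel, J. Neeman, and A. Sly, Ann. Appl. Probab. **26**, 2211 (2016); Q. Yu and Y. Polyanskiy, Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations, arXiv:2211.15242.

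[6] B. Chin and A. Sly, Optimal reconstruction of general sparse stochastic block models, arXiv:2111.00697.

[7] E. Abbe and C. Sandon, Recovering communities in the general stochastic block model without knowing the parameters, arXiv:1506.03729.

[8] S. L. van der Pas and A. W. van der Vaart, Bayesian Anal. **13**, 767 (2018); S. Jiang and S. Tokdar, Consistent Bayesian community detection, arXiv:2101.06531.

[9] A. Cerqueira, F. Leonardi, and C. Matias, Sharp penalization for stochastic block model order estimation, arXiv:2612.10641.

[10] E. Mossel, A. Sly, and Y. Sohn, Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs, arXiv:2406.15957.

[11] B. D. McKay and N. C. Wormald, J. Algorithms **11**, 52 (1990).

[12] R. J. Solomonoff, IEEE Trans. Inf. Theory **24**, 422 (1978); S. Walker, New approaches to Bayesian consistency, Ann. Statist. **32**, 2028 (2004).

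[13] A. Montanari, Eur. Trans. Telecommun. **19**, 385 (2008); A. Coja-Oghlan, F. Krzakala, W. Perkins, and L. Zdeborová, Adv. Math. **333**, 694 (2018).

[14] A. Winter, Tight uniform continuity bounds for quantum entropies, Commun. Math. Phys. **347**, 291 (2016).

[15] J. Banks, C. Moore, J. Neeman, and P. Netrapalli, Information-theoretic thresholds for community detection in sparse networks, arXiv:1607.01760.

[16] S. Ghosal and A. W. van der Vaart, Ann. Statist. **29**, 1233 (2001).

[17] C. Bayer and J. Teichmann, The proof of Tchakaloff's theorem, Proc. Amer. Math. Soc. **134**, 3035 (2006).
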